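# Action Candidates Improve Action Selection, and Maxmin Is the Best Elimination Rule, under Errors with a Log-Concave Hazard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Action candidate based Double Q-learning lets one critic shortlist $K$ of $N$ actions and lets a second critic choose among them. It is known that $K$ moves the estimated value of the chosen action monotonically. In this paper, we study its true value. We assume that the critics have independent, identically distributed additive errors with a positive density and a log-concave hazard rate, as Gaussian, logistic and Gumbel errors do. For every mean vector and every $K$, the chosen action is then stochastically at least as good as the greedy action of one critic. The same holds for every adaptive rule that eliminates actions by raising thresholds on the critics. Among all these rules, the action with the largest minimum estimate is exactly optimal, for every mean vector at once. For smooth positive densities, the hazard condition is necessary for this optimality. Furthermore, we determine how to choose $K$. A rule that uses only ranks agrees with the optimal elimination rule with high probability whenever one critic rarely finds the best action. For each fixed error law in the class, as $N\to\infty$, the choice $K=\lceil\sqrt N\rceil$ attains the minimax selection loss among all rules, including the leading constant.

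## 1 Introduction

Value based reinforcement learning repeatedly picks the action that looks best under noisy estimates. Q-learning (Watkins and Dayan 1992) picks and evaluates that action with the same estimates, and so it overestimates (Thrun and Schwartz 1993). Several remedies keep more than one set of estimates, which we call critics. Double Q-learning (van Hasselt 2010, 2013) selects with one critic and evaluates with another. Clipped Double Q-learning (Fujimoto, van Hoof, and Meger 2018) caps the result. Maxmin Q-learning (Lan et al. 2020) maximizes the smallest of several estimates.

Jiang, Xie, and Yang (2021) introduced action candidates to reduce the underestimation of clipped Double Q-learning. One critic keeps its top $K$ actions, and the other picks one of them. They proved that the resulting estimate does not decrease when $K$ is lowered. This holds for every realization of the errors, so it cannot tell a better action from a more optimistic estimate. It also leaves $K$ undetermined. Later work adapts $K$ heuristically (Jiang, Xie, and Yang 2022), steers the bias by action intersection (Li et al. 2026), and bounds the worst-case bias of selected estimates (Viakhirev, Borodin, and Mkrtchian 2026).

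The same procedure appears when an algorithm shortlists items for a person. Donahue, Gollapudi, and Kollias (2024) ask which shortlist size most often yields the best item. They show that an intermediate size beats either ranking alone, by proof for the Mallows model and by simulation for additive errors. Theirs is the closest earlier work known to us. Kleinberg and Raghavan (2021) compare two Gaussian or Laplace scores before and after a common truncation. For infinite populations, screening by several thresholds goes back to Hazel and Lush (1942), and Lagziel and Lehrer (2022) show that an extra screening stage can do harm.

In this paper, we place these procedures in one class, the elimination rules, and find its best and worst members. We assume independent, identically distributed additive errors with a positive density and a log-concave hazard rate. For every mean vector, the true values of the selected actions satisfy

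$$\text{one critic}\ \le_{\rm st}\ \text{any elimination rule}\ \le_{\rm st}\ \text{maxmin}.$$

The comparison holds for any finite numbers of actions and critics, and it covers adaptive rules. Its proof couples all rules through the total hazard construction of reliability theory (Norros 1986; Shaked and Shanthikumar 1987). The new step is to measure time by the accumulated hazard of a fictitious action that separates good actions from bad ones. On this clock, the comparison becomes Jensen's inequality.

We then turn to the number of candidates for two critics. We analyze a choice of $K$ that needs no tuning, and we bound what rules outside the class can gain. All results concern selection from given critics. We make no claim about the errors that a learning algorithm produces over time.

## 2 Background

Consider a Markov decision process (MDP) with $N$ actions per state and discount factor $\gamma$. After a transition with reward $r$ to a state $s'$, each method below selects an action at $s'$ and builds a target from it.

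**Double Q-learning.** With critics $Q^A$ and $Q^B$, it selects $a^*=\arg\max_aQ^A(s',a)$ and uses the target $r+\gamma Q^B(s',a^*)$. If $Q^B$ is unbiased and independent of $Q^A$, all of the underestimation comes from selecting a suboptimal action.

**Action candidate based clipped Double Q-learning.** It selects the action $a_K$ that maximizes $Q^A(s',\cdot)$ among the top $K$ actions of $Q^B(s',\cdot)$. The target is $r+\gamma\min\{Q^B(s',a_K),\max_aQ^A(s',a)\}$.

**Maxmin Q-learning.** With critics $Q^1,\dots,Q^m$, it uses the target $r+\gamma\max_a\min_cQ^c(s',a)$.

## 3 Selecting the Action with the Maximum Expected Value

### 3.1 Revisiting the Action Candidate Based Estimator

Let $N\ge2$ actions have true values $\mu=(\mu_1,\dots,\mu_N)$, and put $\mu^*=\max_i\mu_i$. Critic $c\in\{1,\dots,m\}$ reports

$$X_i^c=\mu_i+\varepsilon_i^c .$$

The errors are independent and have a common density $f$ that is positive and continuous on $\mathbb R$. Write $\bar F(x)=P(\varepsilon>x)$, and let $h=f/\bar F$ be the hazard rate. Our assumption is:

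**(H)** The function $\ln h$ is concave.

When $m=2$, we call the critics $A$ and $B$. Let $\mathcal M_K^c$ be the set of the top $K$ actions of critic $c$. The single critic action, the candidate based action and the maxmin action are

$$a_{\rm S}=\arg\max_iX_i^1,\qquad a_K=\arg\max_{i\in\mathcal M_K^B}X_i^A,\qquad a_{\rm MM}=\arg\max_i\min_cX_i^c .$$

Ties have probability zero. Both $a_1$ and $a_N$ have the law of $a_{\rm S}$.

Before clipping, the bias of the candidate based estimator splits as

$$\mathbb E[X^B_{a_K}]-\mu^*=-\,\mathbb E[\mu^*-\mu_{a_K}]+\mathbb E[\varepsilon^B_{a_K}].$$

The known monotonicity in $K$ concerns the sum. We study the *selection loss* $\mu^*-\mu_{a_K}$, which is what the agent pays if it takes the action.

### 3.2 Elimination Rules

An elimination rule holds one threshold for each critic. It raises the thresholds and discards an action as soon as one of its estimates is reached.

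> **Algorithm 1: Elimination Rule**
>
> **Initialize** $z=(-\infty,\dots,-\infty)$ and the set of survivors $C=\{1,\dots,N\}$.
>
> **While** $|C|>1$:
> 1. Using the history, choose a continuous, coordinatewise nondecreasing path in $[-\infty,\infty)^m$ that starts at $z$ and along which some coordinate tends to $+\infty$.
> 2. Move $z$ along the path until $z_c=X_i^c$ for some $i\in C$ and some $c$.
> 3. Remove $i$ from $C$. Add $i$ and all its estimates to the history.
>
> **Return** the last survivor.

The choices are measurable, may be randomized, and may even depend on $f$ and $\mu$.

Raising only the first threshold gives $a_{\rm S}$. Raising $z_B$ for $N-K$ rounds and then $z_A$ gives $a_K$. Keeping all thresholds equal gives $a_{\rm MM}$. The class also contains shortlists with several stages, rules that decide when to change critics from the estimates already discarded, and the alternate strike rule used to select arbitrators (de Clippel, Eliaz, and Knight 2014).

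**Theorem 1.** *Assume (H). For all $N$, $m$, $\mu$ and $\theta$, the output $\hat a$ of every elimination rule satisfies*

$$P(\mu_{a_{\rm S}}\ge\theta)\ \le\ P(\mu_{\hat a}\ge\theta)\ \le\ P(\mu_{a_{\rm MM}}\ge\theta).\tag{1}$$

*If $\ln h$ is strictly concave, $1<K<N$ and $\min_i\mu_i<\theta\le\mu^*$, then the first inequality is strict for $\hat a=a_K$.*

Thus the probability of selecting a best action and the expected selection loss are both ordered. Under strict concavity and nonconstant means, every intermediate $K$ beats either critic alone. The selection loss is therefore largest at the two ends $K=1$ and $K=N$, although the bias is monotone.

The hazard condition is exactly what the optimality of maxmin requires.

**Theorem 2.** *Let $f$ be positive and twice continuously differentiable, and suppose that (H) fails. Then, already for $N=m=2$, there are a mean vector and an elimination rule that selects the better action with larger probability than $a_{\rm MM}$.*

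Theorem 1 also extends to some dependent or unequal critics. Call a rule *symmetric* if relabeling the actions relabels the law of its output in the same way.

**Corollary 1.** *Assume (H).*

*(a) Let $X_i^c=\mu_i+Z_i+\varepsilon_i^c$, where the shared errors $Z_i$ are i.i.d. with a log-concave density and independent of the $\varepsilon_i^c$. Then (1) holds for every symmetric elimination rule.*

*(b) Let $X_i^c=\mu_i+\sigma_c\varepsilon_i^c$ with $0<\sigma_c\le\sigma_1$ for all $c$. Then the first inequality in (1) holds for every elimination rule.*

Part (a) covers Gaussian critics with any common correlation in $[0,1)$. The proofs of these three results are in Appendix A.

### 3.3 The Number of Action Candidates

From now on $m=2$. The optimal action $a_{\rm MM}$ is itself a candidate based action: it equals $a_K$ when $K$ is its rank under critic $B$. Finding it requires the two critics to share a scale. The next rule uses only their rankings. It is known as fallback bargaining (Brams and Kilgour 2001), and its stopping depth is that of Fagin's (1999) algorithm.

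> **Algorithm 2: First Agreement Rule**
> 1. Let $\hat K$ be the smallest $K$ with $\mathcal M_K^A\cap\mathcal M_K^B\ne\emptyset$.
> 2. Return $a_{\hat K}$.

**Theorem 3.** *Assume (H). The first agreement rule is an elimination rule, so it satisfies (1). Let $p_*=P(a_{\rm S}=i^*)$ for a fixed best action $i^*$. There is an absolute constant $C_0$ such that, for all $N$, $\mu$ and $f$,*

$$P(a_{\hat K}\ne a_{\rm MM})\le C_0\,p_*^{1/7}.$$

Hence Algorithm 2 is never worse than one critic. When $p_*$ is small, it nearly matches every elimination rule, including the best fixed $K$ chosen with knowledge of $\mu$.

Not every rule is an elimination rule. For Gaussian errors, the best symmetric rule maximizes the average of the critics (Bahadur 1950; Eaton 1967). The next two theorems limit what any rule outside the class can gain. Define $u(n)$ by $\bar F(u(n))=1/n$, and let

$$W(\hat a)=\sup_{\mu\in\mathbb R^N}\mathbb E[\mu^*-\mu_{\hat a}].$$

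**Theorem 4.** *Fix $f$ satisfying (H), and let $N\to\infty$. For every sequence $K=K_N\in\{1,\dots,N\}$,*

$$W(a_K)=(1+o(1))\,u\big(\max\{K,N/K\}\big).$$

*The infimum over all rules, which may be randomized and may use $f$ and all $2N$ estimates, is*

$$\inf_{\hat a}W(\hat a)=(1+o(1))\,u(\sqrt N).$$

*In particular, $a_{\lceil\sqrt N\rceil}$ and $a_{\rm MM}$ are asymptotically minimax.*

The choice $K=\lceil\sqrt N\rceil$ does not depend on the error law. In the worst case and to first order, the two rankings are as useful as the estimates themselves.

**Theorem 5.** *Assume (H), and fix $\mu$ and $\theta$. Let $\hat a$ be any symmetric rule, which may depend on $f$, $\theta$ and the unordered list of means. Then*

$$P(\mu_{\hat a}\ge\theta)\le\sum_{K=1}^N\frac1K\,P(\mu_{a_K}\ge\theta)\le(1+\ln N)\,P(\mu_{a_{\rm MM}}\ge\theta).$$

*Over the class (H), the factor $1+\ln N$ between the outer terms cannot be replaced by $O((\ln N)^\beta)$ for any $\beta<1$.*

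The proofs are in Appendix B.

## 4 Elimination Rules for Double Q-learning

**Expected targets.** Suppose that the critics equal a table $Q$ plus errors as above, independent of the sampled transition. If the selected action is evaluated by an independent unbiased estimate of $Q$, the expected target is

$$(\mathcal T_{\hat a}Q)(s,a)=\mathbb E\big[r+\gamma Q(s',\hat a(s'))\big].$$

For $\hat a=a_{\rm S}$, this is the expected target of Double Q-learning. For a rule that selects with both critics, the evaluation needs a third estimate. Let $\mathcal T$ be the Bellman optimality operator. Under (H), Theorem 1 applied at each next state gives

$$\mathcal T_{a_{\rm S}}Q\ \le\ \mathcal T_{a_K}Q\ \le\ \mathcal T_{a_{\rm MM}}Q\ \le\ \mathcal TQ\qquad\text{for all }Q\text{ and }K.$$

So candidates with an independent evaluation never add underestimation to a backup and never overestimate. We do not claim an order between the fixed points of these operators.

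**Policies.** Consider MDPs with horizon $T$, finitely many states, $N$ actions and arbitrary real rewards. Each of two critics equals the optimal action value $Q_t^*(s,a)$ plus an error with density $f$. The errors are independent across critics, steps, states and actions.

**Corollary 2.** *Fix $f$ satisfying (H), and let $N\to\infty$. The policy that takes $a_K$ at every step and state has worst-case expected loss $(1+o(1))\,T\,u(\max\{K,N/K\})$. Every map from the two critics to a policy has worst-case expected loss at least $(1-o(1))\,T\,u(\sqrt N)$.*

The proof is in Appendix C.

## 5 Examples

**Gaussian errors.** For the standard normal law, $(\ln h)''(x)=-\operatorname{Var}(\varepsilon\mid\varepsilon>x)<0$, so (H) holds strictly. Since $u(n)\sim\sqrt{2\ln n}$, the worst-case loss with $K=\lceil N^\kappa\rceil$ is asymptotic to $\sqrt{2\max\{\kappa,1-\kappa\}\ln N}$. A bounded $K$, or a fixed fraction of $N$, gains nothing at first order.

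Suppose that one action exceeds $N-1$ equal actions by $\delta\sqrt{\ln N}$, where $1<\delta<\sqrt2$. One critic finds it with probability tending to $0$. By inequality (5) in Appendix B and Theorems 1 and 3, each of $a_{\lceil\sqrt N\rceil}$, $a_{\rm MM}$ and $a_{\hat K}$ finds it with probability tending to $1$.

**Logistic and Gumbel errors.** The logistic hazard rate $1/(1+e^{-x})$ is strictly log-concave. For the Gumbel law, $(\ln h)'(x)=y/(1-e^{-y})-1$ with $y=e^{-x}$, which is strictly decreasing in $x$. Gumbel errors generate Plackett–Luce rankings, so Theorem 1 covers that model too.

**Uniform errors.** A log-concave density is not enough for candidates to help. Let the errors be uniform on $[0,1]$ and let $\mu=(1/2,0,\dots,0)$. One critic finds the best action with probability at least $1/2$.

An estimate of the best action exceeds $1$ with probability $1/2$. Below $1$, its density is at most that of the other estimates. Hence it is shortlisted with probability at most $1/2+K/N$, and then wins with probability at most $1/2+1/K$. For $N=25$ and $K=5$, the product is $0.49$. The reversal persists if a sufficiently small Gaussian error is added, which makes the density positive and keeps it log-concave.

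## 6 Conclusion

For independent, identically distributed errors with a log-concave hazard rate, action candidates select an action that is stochastically at least as good as that of one critic. The best elimination rule advances all critics equally, which gives the maxmin action. With rankings alone, the first agreement rule nearly attains this optimum when one critic rarely finds the best action, and $\lceil\sqrt N\rceil$ candidates are asymptotically minimax. Error laws that differ between actions, and errors created by bootstrapping, remain outside our analysis.

# Supplementary Material

## A. Proof of Theorems on Elimination Rules

Given $\theta$, call action $i$ *good* if $\mu_i\ge\theta$ and *bad* otherwise. Let $\Lambda=-\ln\bar F$, so that $\Lambda'=h$. This is an increasing bijection from $[-\infty,\infty)$ onto $[0,\infty)$. For $\Delta\in\mathbb R$, define

$$R_\Delta(t)=\Lambda\big(\Lambda^{-1}(t)-\Delta\big),\qquad t\ge0 .$$

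Each $R_\Delta$ is a continuous increasing bijection of $[0,\infty)$ with $R_\Delta(0)=0$.

**Property 1.** *Assume (H).*

*(a) $R_\Delta$ is convex for $\Delta\ge0$ and concave for $\Delta\le0$. These statements are strict if $\ln h$ is strictly concave and $\Delta\ne0$.*

*(b) $h$ is nondecreasing and $f$ is log-concave.*

*Proof.* (a) At $t=\Lambda(x)$, we have $R_\Delta'(t)=h(x-\Delta)/h(x)$. By concavity of $\ln h$, this ratio is nondecreasing in $x$ for $\Delta\ge0$ and nonincreasing for $\Delta\le0$. The strict case is the same.

(b) If $h(y)<h(x)$ for some $y>x$, concavity forces $h$ to decay exponentially beyond $y$. Then $\Lambda$ would be bounded, which is false. So $\Lambda$ is convex, and $\ln f=\ln h-\Lambda$ is concave. ∎

We also use the standard *swap inequality* for a log-concave density $g$, which underlies the arguments of Bahadur (1950) and Eaton (1967):

$$g(x-a)\,g(y-b)\ \ge\ g(y-a)\,g(x-b)\qquad\text{if }x\ge y\text{ and }a\ge b.\tag{2}$$

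It holds because the two arguments on the left lie between those on the right and have the same sum. In words, giving the larger observation to the larger mean does not lower the likelihood.

For a threshold vector $z$, put

$$\Gamma_i(z)=\sum_{c=1}^m\Lambda(z_c-\mu_i).$$

Write $X_i=(X_i^1,\dots,X_i^m)$, and read $X_i>z$ coordinatewise. Then $P(X_i>z)=e^{-\Gamma_i(z)}$. The next lemma is a version of the total hazard construction. It does not need (H).

**Lemma 1.** *Let $E_1,\dots,E_N$ be independent standard exponential variables. Every elimination rule has a copy, with the same law of paths and removed actions, in which a survivor $i$ is removed exactly when $\Gamma_i(z)$ reaches $E_i$.*

*Proof.* First consider the real run. We claim that, given the history at the start of a round, the vectors $X_i$ of the survivors are independent, each with its original law conditioned on $X_i>z$. This is true in the first round.

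Suppose it is true in some round, and condition also on the chosen path $z(\cdot)$. Let $\tau_i$ be the first time at which $X_i>z(t)$ fails. These exit times are independent, with

$$P(\tau_i>t)=\exp\{\Gamma_i(z)-\Gamma_i(z(t))\}.\tag{3}$$

Their laws are continuous, so there are no ties. The round reveals the index $j$ with the smallest exit time, and the vector $X_j$. About any other survivor $i$, it reveals only that $X_i>z(\tau_j)$. This proves the claim for the next round.

In the copy, let $\tau_i$ be the first time at which $\Gamma_i(z(t))=E_i$. When $j$ is removed, draw $X_j$ with fresh randomness from its conditional law in the real run, given the history, the path and its exit time.

By the same induction, the variables $E_i$ of the survivors are independent given the history, each conditioned on $E_i>\Gamma_i(z)$. So their exit times also satisfy (3). The two histories therefore have the same transition law in every round. ∎

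### Proof of Theorem 1

We may assume that both good and bad actions exist. Run the single critic rule, the given rule and the maxmin rule with the same variables $E_i$, using Lemma 1. Continue the last path of each run, so that its last survivor also has a removal time.

Measure progress by the accumulated hazard of a fictitious action with mean $\theta$:

$$t_c=\Lambda(z_c-\theta),\qquad t=\sum_{c=1}^mt_c .$$

The quantity $t$ is continuous and strictly increasing in each threshold. Hence it parametrizes each run and ranges over $[0,\infty)$. With $R_i=R_{\mu_i-\theta}$,

$$\Gamma_i(z)=\sum_{c=1}^mR_i(t_c).$$

At time $t$, this equals $R_i(t)$ in the single critic run and $mR_i(t/m)$ in the maxmin run.

If $i$ is good, then $R_i$ is convex and vanishes at $0$. Jensen's inequality and superadditivity give

$$mR_i(t/m)\ \le\ \sum_{c=1}^mR_i(t_c)\ \le\ R_i(t).\tag{4}$$

If $i$ is bad, then $R_i$ is concave and both inequalities are reversed. These bounds hold for every split of $t$, so the adaptivity of the rule plays no role.

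Let $T_i^{\rm S}$, $T_i$ and $T_i^{\rm MM}$ be the times at which $\Gamma_i$ reaches $E_i$ in the three runs. By (4),

$$T_i^{\rm S}\le T_i\le T_i^{\rm MM}\ \text{ for good }i,\qquad T_i^{\rm S}\ge T_i\ge T_i^{\rm MM}\ \text{ for bad }i .$$

A run returns a good action exactly when the largest good time exceeds the largest bad time. So the three events of returning a good action are nested, which proves (1).

For strictness, lower $\theta$ slightly so that it equals no mean and the good set is unchanged. Each $R_i$ is then strictly convex or strictly concave. The times $s_i=T_i^{\rm S}$ have a positive joint density on $(0,\infty)^N$.

In the run of $a_K$, the first $N-K$ removals occur at the $N-K$ smallest times $s_i$. Let $\tau$ be the last of them. Every remaining action has the removal time $T_i$ given by

$$R_i(\tau)+R_i(T_i-\tau)=R_i(s_i).$$

Choose a good action $g$ and a bad action $b$. Consider a point with $s_g=s_b=3$ and all other $s_i$ distinct in $(0,1)$. Since $1<K<N$, we have $0<\tau<1$. Strict convexity and concavity give $T_g>3>T_b$. Every other action has $T_i\le\tau+s_i<2$.

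By continuity, $a_K=g$ on a neighborhood of this point. The neighborhood contains an open set on which $s_b$ is the largest $s_i$, so that $a_{\rm S}=b$. Thus the two nested events differ with positive probability. ∎

### Proof of Theorem 2

Since (H) fails, $(\ln h)''>0$ on some interval. For small $\Delta>0$, the ratio $h(x-\Delta)/h(x)$ is then strictly decreasing on a smaller interval. So $R_\Delta$ is strictly concave on some interval $[v,w]$ with $0<v<w$.

Take $\mu=(\Delta,0)$ and use the coordinates $t_c=\Lambda(z_c)$. Along a deterministic path parametrized by $t=t_A+t_B$, the worse action has a standard exponential exit time. Hence the better action is selected with probability

$$\int_0^\infty e^{-t}\exp\{-R_\Delta(t_A(t))-R_\Delta(t_B(t))\}\,dt .$$

Maxmin follows the diagonal. Change its path between $(v,v)$ and $(w,w)$ so that it follows two sides of the square $[v,w]^2$. For $2v<t<2w$, strict concavity gives $R_\Delta(t_A)+R_\Delta(t_B)<2R_\Delta(t/2)$. The integrand is unchanged elsewhere, so the probability strictly increases. ∎

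### Proof of Corollary 1

(a) Put $\nu=\mu+Z$, and let $\nu^\downarrow$ be its entries in decreasing order. Let $J$ be the rank in $\nu$ of the selected action. For a symmetric rule, the law of $J$ given $\nu$ depends only on $\nu^\downarrow$. Theorem 1, applied with mean vector $\nu$, orders $P(J\le j\mid\nu^\downarrow)$ for the three rules and every $j$.

Let $q_j$ be the probability, given $\nu^\downarrow$, that the action of rank $j$ in $\nu$ is good. For $j<k$, pair each assignment having a bad action at rank $j$ and a good one at rank $k$ with the assignment that exchanges them. Inequality (2) for the density of $Z_i$ gives $q_j\ge q_k$.

Setting $q_{N+1}=0$, we obtain

$$P(\mu_{\hat a}\ge\theta)=\mathbb E\sum_{j=1}^N(q_j-q_{j+1})\,P(J\le j\mid\nu^\downarrow).$$

The coefficients are nonnegative and do not depend on the rule, so (1) follows.

(b) Rescale so that $\sigma_1=1$. Lemma 1 holds unchanged with $\Gamma_i(z)=\sum_c\Lambda((z_c-\mu_i)/\sigma_c)$. Use $t_c=\Lambda((z_c-\theta)/\sigma_c)$. Since $R_\Delta(t)$ is nonincreasing in $\Delta$, every good action satisfies

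$$\Gamma_i=\sum_cR_{(\mu_i-\theta)/\sigma_c}(t_c)\le\sum_cR_i(t_c)\le R_i(t).$$

The inequalities are reversed for bad actions. Conclude as in Theorem 1. ∎

## B. Proof of Theorems on the Number of Candidates

Label a best action as $1$. In Theorem 3, take $i^*=1$.

**Property 2.** *Assume (H), and fix a set $M$ of $K$ actions.*

*(a) The probability that $i\in M$ has the largest estimate in $M$ under a given critic is nondecreasing in $\mu_i$, as $i$ ranges over $M$.*

*(b) Given $\mathcal M_K^B=M$, the probability that $i\in M$ has rank $K$ under $B$ is nonincreasing in $\mu_i$, as $i$ ranges over $M$.*

*(c) For all $i$ and $c$, $P(i\in\mathcal M_K^c)\le P(1\in\mathcal M_K^c)\le Kp_*$.*

*Proof.* Let $\mu_i\ge\mu_j$. On the set $\{X_j^c>X_i^c\}$, exchanging these two estimates preserves volume and, by (2), does not lower the joint density.

For $i,j\in M$, the exchange maps "$j$ is first in $M$" onto "$i$ is first in $M$". It maps "the shortlist is $M$ and $i$ is last in it" onto the same event for $j$. This proves (a) and (b).

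The exchange also maps "$j$ is in the top $K$ and $i$ is not" onto the reverse event, which gives the first bound in (c). Finally, fix a rank $r$. On the event that action $1$ has rank $r$, exchange its estimate with the largest one. This map is injective, preserves volume and does not lower the density. So that event has probability at most $p_*$. Sum over $r\le K$. ∎

### B.1 Proof of Theorem 3

**The rule is an elimination rule.** Move $z_A$ and $z_B$ in turn, starting with $z_A$. Each move goes to the next larger estimate of that critic among all $N$ actions. Until a survivor is reached, this staircase is determined by the estimates of removed actions. If a critic has no such estimate ahead, its planned move continues to $+\infty$. The paths are therefore allowed in Algorithm 1.

After $N-K$ moves of each threshold, the survivors are $\mathcal M_K^A\cap\mathcal M_K^B$. At $K=\hat K$, this set contains $a_{\hat K}$ and at most one other action. That other action has rank $\hat K$ under $A$, so it is removed first.

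**A common scale.** Put $p_i(x)=\bar F(x-\mu_i)$ and $S(x)=\sum_ip_i(x)$. The map $S$ is a decreasing bijection from $\mathbb R$ onto $(0,N)$. Define

$$D_i=\max_{c\in\{A,B\}}S(X_i^c),\qquad n_c(y)=\#\{i:S(X_i^c)\le y\}.$$

For $0<y\le N$, the count $n_c(y)$ is a sum of independent indicators with mean $y$. The rank of $i$ under critic $c$ is $n_c(S(X_i^c))$. Let $r_i$ be the larger of its two ranks. Then $a_{\rm MM}$ minimizes $D_i$, while $a_{\hat K}$ minimizes $r_i$, and $\min_ir_i=\hat K$.

**Near ties are rare.** Let $w(y)=\sum_iP(D_i\le y)$. At $y=S(x)$, we have $w=\sum_ip_i^2$. With $h_i=h(x-\mu_i)$,

$$\frac{d\ln w}{d\ln y}=2\,\frac{\sum_ih_ip_i^2\big/\sum_ip_i^2}{\sum_ih_ip_i\big/\sum_ip_i}\le2 .$$

This is Chebyshev's sum inequality with weights $p_i$, because $h_i$ and $p_i$ are oppositely ordered. Also, $w$ is constant for $y\ge N$. So $w(\lambda y)\le\lambda^2w(y)$ for all $y>0$ and $\lambda\ge1$.

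Let $1<\lambda\le2^{1/4}$ and $w_j=w(\lambda^j)$ for $j\in\mathbb Z$. Let $D_{(1)}<D_{(2)}$ be the two smallest $D_i$. If $D_{(2)}\le\lambda D_{(1)}$, then for some $j$ two of the $D_i$ lie in $(\lambda^j,\lambda^{j+2}]$ and all the others exceed $\lambda^j$.

By independence and a union bound over pairs, for a given $j$ this has probability at most

$$\tfrac12(w_{j+2}-w_j)^2e^{2-w_j}\ \le\ \frac{e^2}2(\lambda^4-1)\int_{w_j}^{w_{j+2}}v\,e^{-v/2}\,dv .$$

Here we used $w_{j+2}\le\lambda^4w_j\le2w_j$. Summing over $j$ gives

$$P(D_{(2)}\le\lambda D_{(1)})\le4e^2(\lambda^4-1).$$

**Large ranks are close to their means.** Let $k\le N/2$ be an integer above a sufficiently large absolute constant, and put $\eta=k^{-1/3}$. At each point $y_j=k(1+\eta)^j<N$ with $j\ge0$, the Chernoff bound gives

$$P(|n_c(y_j)-y_j|>\eta y_j)\le2e^{-\eta^2y_j/3}\le2e^{-(k^{1/3}+j)/3}.$$

The sum of these bounds over $j$ and $c$ is $O(\eta)$, and $n_c(N)=N$. Outside an event of probability $O(\eta)$, monotonicity therefore gives

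$$\frac{1-\eta}{1+\eta}\,y\le n_c(y)\le(1+\eta)^2y\qquad\text{for all }y\in[k,N]\text{ and both }c .$$

Suppose also that $\hat K>2k$. Then every $D_i$ exceeds $k$, since otherwise $r_i\le\max_cn_c(k)\le2k$. It follows that

$$\frac{1-\eta}{1+\eta}\,D_i\le r_i\le(1+\eta)^2D_i\qquad\text{for every }i.$$

So $a_{\hat K}\ne a_{\rm MM}$ forces $D_{(2)}\le\lambda D_{(1)}$ with $\lambda=(1+\eta)^3/(1-\eta)$. We conclude that

$$P(a_{\hat K}\ne a_{\rm MM},\ \hat K>2k)=O(k^{-1/3}),$$

with an absolute constant.

**Early agreement is rare.** By independence of the critics and Property 2(c),

$$P(\hat K\le2k)\le\sum_iP(i\in\mathcal M_{2k}^A)^2\le2kp_*\sum_iP(i\in\mathcal M_{2k}^A)=4k^2p_* .$$

Take $k=\lceil p_*^{-3/7}\rceil$. Since $p_*\ge1/N$, this $k$ is admissible whenever $p_*$ is below an absolute constant, and both bounds are then $O(p_*^{1/7})$. For larger $p_*$, the theorem holds by increasing $C_0$. ∎

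### B.2 Proof of Theorem 4

Let $L=\max\{K,N/K\}\ge\sqrt N$ and $h_0=h(0)>0$. Since $f$ is positive, $u(L)\to\infty$. Since $h$ is nondecreasing,

$$\bar F(x-t)\ge e^{h_0t}\bar F(x)\qquad\text{for }0\le t\le x.$$

**Upper bound.** Fix $\Delta\ge0$ and let $I=\{j:\mu_j<\mu_1-\Delta\}$. Condition on the two errors of action $1$, and let $\xi$ be the smaller one.

If $1\in\mathcal M_K^B$ and $a_K\in I$, then some other shortlisted action has $\varepsilon_j^A>\Delta+\xi$. The shortlist is independent of critic $A$, so this has probability at most $K\bar F(\Delta+\xi)$.

If $1\notin\mathcal M_K^B$, then every $j\in I\cap\mathcal M_K^B$ has $\varepsilon_j^B>\Delta+\xi$. By Property 2(a), critic $A$ picks an action in $I$ with probability at most $|I\cap\mathcal M_K^B|/K$. This case therefore contributes at most $(N/K)\bar F(\Delta+\xi)$.

With $n=K+N/K$, we have shown that

$$P(\mu^*-\mu_{a_K}>\Delta)\le\mathbb E\min\{1,\ n\bar F(\Delta+\xi)\}.\tag{5}$$

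Integrate over $\Delta\ge0$. For large $N$,

$$W(a_K)\le u(n)+\mathbb E|\xi|+n\int_{u(n)}^\infty\bar F(x)\,dx\le u(L)+\mathbb E|\xi|+\frac{1+\ln2}{h_0}.$$

The last step uses $L\le n\le2L$. The expectation $\mathbb E|\xi|$ is finite because $f$ is log-concave.

**Lower bound for $a_K$.** Put $t=\sqrt{u(L)}$ and $\Delta=u(L)-2t$, and take $\mu=(\Delta,0,\dots,0)$. With probability tending to $1$, both estimates of action $1$ are at most $u(L)-t$. Each estimate of another action exceeds this level with probability at least $e^{h_0t}/L$.

If $L=N/K$, the number of other actions above this level under $B$ is binomial with mean at least $Ke^{h_0t}/2$. By Chebyshev's inequality, it is at least $K$ with probability tending to $1$. Action $1$ is then not shortlisted.

If $L=K$, condition on any shortlist containing action $1$. One of its other $K-1$ members exceeds the level under $A$, except with probability at most $\exp(-e^{h_0t}/2)$.

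In both cases $P(a_K=1)\to0$, so $W(a_K)\ge(1-o(1))u(L)$.

**Lower bound for all rules.** Now put $t=\sqrt{u(\sqrt N)}$ and $\Delta=u(\sqrt N)-2t$. Give mean $\Delta$ to a uniformly random action and mean $0$ to the others. The posterior probability that $i$ is best is proportional to

$$\frac{f(X_i^A-\Delta)\,f(X_i^B-\Delta)}{f(X_i^A)\,f(X_i^B)} .$$

By (2), this ratio is nondecreasing in both estimates.

Let $V$ be the number of actions with both estimates above $\Delta+t$. Its contribution from the actions of mean $0$ is binomial with mean at least $e^{2h_0t}/2$. So $V\to\infty$ in probability. When $V\ge v$, any action with both estimates at most $\Delta+t$ has posterior probability at most $1/v$.

Hence, for every fixed $v$, any rule finds the best action with probability at most

$$P(V<v)+2\bar F(t)+1/v .$$

Letting $N\to\infty$ and then $v\to\infty$ shows that the optimal success probability tends to $0$. The Bayes loss, and therefore $W$, is at least $(1-o(1))u(\sqrt N)$ for every rule.

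The upper bound with $K=\lceil\sqrt N\rceil$ matches this, because $u(2\sqrt N)\le u(\sqrt N)+(\ln2)/h_0$. Finally, $W(a_{\rm MM})\le W(a_K)$ by Theorem 1. ∎

### B.3 Proof of Theorem 5

Assign the means to the actions by a uniformly random permutation. This does not change the success probability of a symmetric rule. Let $q_i$ be the posterior probability that action $i$ is good.

If $X_k\ge X_i$ in both coordinates, then $q_k\ge q_i$. To see this, pair each assignment in which $i$ is good and $k$ is bad with the assignment that exchanges their means, and apply (2) to each critic.

Call an action *undominated* if no other action has larger estimates under both critics. Some undominated action maximizes $q_i$. Hence

$$P(\mu_{\hat a}\ge\theta)\le\mathbb E\max_iq_i\le\mathbb E\sum_{i\text{ undominated}}q_i=\mathbb E\,\#\{\text{good undominated actions}\}.$$

The last quantity is the same for every permutation, so we return to the original $\mu$.

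The action of rank $K$ under $B$ is undominated exactly when it equals $a_K$. Condition on $\mathcal M_K^B=M$. For $i\in M$, let $\alpha_i$ be the probability that $a_K=i$ if $i$ is good, and $0$ otherwise. Let $b_i$ be the probability that $i$ has rank $K$ under $B$.

By Property 2, these two sequences are oppositely ordered. The critics are independent, so the probability that $a_K$ is good and has rank $K$ under $B$ is

$$\sum_{i\in M}\alpha_ib_i\le\frac1K\sum_{i\in M}\alpha_i\sum_{i\in M}b_i=\frac1K\,P(\mu_{a_K}\ge\theta\mid\mathcal M_K^B=M).$$

Averaging over $M$ and summing over $K$ proves the first inequality. The second follows from Theorem 1.

For sharpness, take $h(x)=e^x$. Every $R_\Delta$ is then linear, so (4) is an equality and all elimination rules have the same success probability. Fix $0<\beta<1$ and $0<\rho<1-\beta$. Take $n$ good actions of mean $\ln(1/\rho)$ and

$$n'=\big\lceil(n(\ln n)^\beta)^{1/\rho}\big\rceil$$

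bad actions of mean $0$. The variables $e^{X_i^c}$ are exponential, with rate $\rho$ for good actions and rate $1$ for bad actions.

Let $Y$ be the maximum of $n'$ standard exponential variables. By a union bound and Jensen's inequality, one critic succeeds with probability at most

$$n\,\mathbb Ee^{-\rho Y}\le n\,(\mathbb Ee^{-Y})^\rho=n(n'+1)^{-\rho}\le(\ln n)^{-\beta}.$$

The same bound therefore holds for maxmin.

Now consider the symmetric rule that maximizes $e^{X_i^A}+e^{X_i^B}$. A sum of two standard exponential variables has tail $(1+x)e^{-x}$. So the maximum of $n$ such sums is $\ln n+\ln\ln n+O_P(1)$. The largest good score thus exceeds the largest bad score by

$$\Big(\frac{1-\beta}\rho-1\Big)\ln\ln n+O_P(1),$$

and this rule succeeds with probability tending to $1$.

Since $\ln N\sim\rho^{-1}\ln n$, the ratio of the two success probabilities is at least a positive constant times $(\ln N)^\beta$. As $\beta<1$ was arbitrary, no exponent below $1$ is possible. ∎

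## C. Proof of the Result on Policies

Telescoping the Bellman equation shows that the expected loss of a policy equals

$$\sum_{t=1}^T\mathbb E\Big[\max_aQ_t^*(s_t,a)-Q_t^*(s_t,a_t)\Big].$$

For the policy that takes $a_K$, the state $s_t$ is independent of the errors at step $t$. Each term is therefore at most $W(a_K)$.

In an MDP with one state, the action gaps at each step are the reward gaps, and these can be chosen freely. So the worst-case loss is exactly $T\,W(a_K)$, and Theorem 4 gives the first claim of Corollary 2.

For the second claim, again use one state. Independently at each step, give reward $\Delta$ to a uniformly random action and reward $0$ to the others, with $\Delta$ as in the last part of Appendix B.2. Then $Q_t^*(a)$ equals the reward of $a$ plus the constant $(T-t)\Delta$.

The estimates at other steps carry no information about the best action at step $t$. The Bayes bound of Appendix B.2 thus applies to each of the $T$ terms, which proves the claim. ∎
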